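\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[font=small]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\threefield}[3]{$#1\mid#2\mid#3$}
\newcommand{\pmax}{p_{\max}}
\newcommand{\Main}{\threefield{Pm}{r_j,M(j)}{C_{\max}}}
\newcommand{\MainCap}{\threefield{Pm}{r_j,M(j),cap}{C_{\max}}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{Makespan Minimization with Release Dates and Restricted Assignment\\ Has a Quadratic Exponent under the Pathwidth SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makespan minimization with release dates on a fixed number $m$ of identical machines can be solved in $\pmax^{O(m)}\cdot n$ time, where $\pmax$ is the largest processing time. We show that the exponent becomes quadratic in $m$ once jobs may be restricted to one or two machines, assuming the Primal Pathwidth SETH. Under this hypothesis, for $m\ge 7$, a running time of $O(\pmax^{x}\cdot n)$ requires $x\ge\lfloor (m-5)^2/8\rfloor$. Allowing any fixed power of $n$ lowers this bound by only $O(m)$. We also give an algorithm running in $\widetilde O(\pmax^{m(m-1)}\cdot n+n^{1+o(1)})$ time, so the bound on $x$ is tight up to a constant factor. If machine capacities are added as well, the same hypothesis excludes time $\pmax^{O(1)}\cdot n^{m-8-\varepsilon}$ for all $m\ge10$ and $\varepsilon>0$.
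\end{abstract}

\section{Introduction}
\label{sec:intro}

Techniques from integer programming have changed what one expects of a pseudo-polynomial scheduling algorithm. The classical dynamic programs for $m$ parallel machines keep one state per vector of machine loads, so their running times contain a factor of about $n^m$. Newer algorithms aim for time $\pmax^x\cdot n$, where $x$ depends only on $m$. Hermelin and Shabtay~\cite{HS26} pursued such bounds for makespan minimization by modelling it as an integer linear program (ILP) with few constraints. They treated release dates, restricted assignment and machine capacities, one at a time. Since then, the exponent for solving such ILPs with bounded variables has dropped from quadratic in the number of constraints~\cite{EW20} to linear~\cite{CMZ26}. One may therefore hope for $x=O(m)$ in all of these variants, and in their combinations.

In this paper we show that this hope fails, under a hypothesis on satisfiability, as soon as release dates are combined with restricted assignment. The best exponent for this combination is $\Theta(m^2)$. When capacities are present too and $m$ is large enough, no exponent suffices.

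\paragraph{Release dates and restricted assignment.}
An instance consists of $m$ identical machines and a set $[n]=\{1,\ldots,n\}$ of jobs. Job $j$ has an integer processing time $p_j\ge1$, an integer release date $r_j\ge0$, and a non-empty set $M(j)\subseteq[m]$ of eligible machines. It must run without interruption on one eligible machine, starting no earlier than $r_j$. We wish to minimize the makespan, and we denote this problem by \Main. In \MainCap, each machine also has a \emph{capacity}, which bounds the number of jobs it may receive. The number $m$ is fixed, and the constants hidden in running times and instance sizes may depend on it. The notation $\widetilde O$ also hides factors polylogarithmic in $n\pmax$.

It is convenient to reverse time. Given a target makespan $C$, give job $j$ the \emph{deadline} $d_j=C-r_j$, and number the jobs so that $d_1\le\cdots\le d_n$. An \emph{assignment} is a map $\sigma$ with $\sigma(j)\in M(j)$ for all $j$. Let $L_i(\sigma,j)$ be the total processing time of the jobs $j'\le j$ with $\sigma(j')=i$. By Jackson's rule~\cite{Jac55}, there is a schedule with assignment $\sigma$ and makespan at most $C$ if and only if
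\begin{equation}
\label{eq:feasible}
L_i(\sigma,j)\;\le\; d_j\qquad\text{for all } i\in[m],\ j\in[n].
\end{equation}
We call such an assignment \emph{feasible}.

\paragraph{Our contribution.}
Our lower bounds are reductions from 3-SAT on formulas of small pathwidth. Let $\tau\le1$ be the infimum of all $c$ such that the satisfiability of a 3-CNF formula $\phi$, given with a path decomposition of width $w$, can be decided in $2^{cw}\cdot|\phi|^{O(1)}$ time. The degree of the polynomial may depend on $c$. The Primal Pathwidth SETH (pw-SETH) of Lampis~\cite{Lam25} states that $\tau=1$. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $k,h\ge1$ be integers and $m=k+2h+4$. Suppose that \Main{} can be solved in $O(\pmax^x\cdot n^y)$ time, with $x\ge0$ and $y\ge1$, on instances where $|M(j)|\le2$ for all $j$. Then
$$
x\;\ge\; h\,(\tau k-y).
$$
\end{theorem}

Under the pw-SETH, with $y=1$ and $m\ge7$, the best choice of $h$ gives $x\ge\lfloor(m-5)^2/8\rfloor$. In general, $h=\lfloor (m-4)/4\rfloor$ gives $x\ge\tau m^2/8-O(ym)$ as $m$ grows. Thus the weaker assumption $\tau>0$ already excludes time $\pmax^{o(m^2)}\cdot n^{o(m)}$. Our second result shows that a quadratic exponent is also enough.

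\begin{theorem}
\label{thm:algorithm}
\Main{} can be solved in $\widetilde O(\pmax^{m(m-1)}\cdot n+n^{1+o(1)})$ time.
\end{theorem}

A small change to the reduction shows that capacities make the problem harder still.

\begin{theorem}
\label{thm:cap}
Let $m\ge9$. If \MainCap{} can be solved in $O(\pmax^x\cdot n^y)$ time for some $x\ge0$ and $y\ge1$, then $y\ge\tau(m-8)$.
\end{theorem}

The idea behind Theorem~\ref{thm:main} is as follows. The unused time of a machine behaves like a counter. A job with two eligible machines shifts units from one counter to another, and a deadline checks that a counter is not too small. To compute with these counters we need exact tests. We obtain them by routing all counter values through two chains of machines, each with $h$ links of pairwise coprime processing times. The final deadline fixes the total traffic in each chain modulo roughly $\pmax^h$, and this forces all tests to be exact. As a result, $k$ other machines can each store a number of magnitude roughly $\pmax^h$, which gives about $kh\log\pmax$ bits of memory. Table~\ref{tab:results} lists our results.

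\begin{table}[bt]
\centering
\small
\begin{tabular}{c|c|c|c}
Variant & Previous algorithm & New algorithm & New lower bound\\
\hline\hline
\threefield{Pm}{r_j}{C_{\max}} & $O(\pmax^{2m-2}\cdot n)$~\cite{BHKS26} & -- & --\\
\hline
\Main & $O(\pmax^{m-1}\cdot n^{m})$ & $\widetilde O(\pmax^{m(m-1)}\cdot n+n^{1+o(1)})$ & $x\ge m^2/8-O(ym)$\\
\hline
\MainCap & $O(\pmax^{m-1}\cdot n^{2m-1})$ & -- & $y\ge m-8$
\end{tabular}
\caption{The lower bounds concern running times $O(\pmax^x\cdot n^y)$ and assume the pw-SETH. The last two entries of the second column come from the standard dynamic program over load vectors~\cite{Sah76}, extended by job counts in the last row.}
\label{tab:results}
\end{table}

\paragraph{Previous Work.}
Either feature of our hard instances, taken alone, admits a linear exponent. For release dates, Bringmann, Hermelin, Koana and Shabtay~\cite{BHKS26} solve the equivalent problem \threefield{Pm}{}{L_{\max}} in $O(\pmax^{2m-2}\cdot n)$ time. They build on Klein, Polak and Rohwedder~\cite{KPR23}, who bounded the differences between prefix loads by $O(\pmax^2)$. The case $|M(j)|\le2$ without release dates is known as graph balancing~\cite{EKS14}. It is an ILP with $m$ constraints and bounded variables, so the algorithm of Chen, Mao and Zhang~\cite{CMZ26} solves it with an exponent of about $2m$.

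Hermelin and Shabtay~\cite{HS26} state the exponents $2r_{\#}(m+1)$ for $r_{\#}$ distinct release dates, $2^{m+1}+2m-2$ for restricted assignment, and $4m+2$ for capacities. We do not use these bounds, because their proofs rest on an exchange argument (Lemma~1 of the February 2026 version) that fails as stated. On one machine of unit speed, with processing times $1,2,2,2$ and $C=6$, the vector $(2,0,0,2)$ is feasible for their $\text{ILP}_1$ and has objective value $180\ge0$. The optimal makespan, however, is $7$.

The closest lower bound we know is due to Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW26}. Under the SETH they exclude time $2^{o(n)}\cdot P^{m-1-\varepsilon}$ for \threefield{Pm}{r_j}{C_{\max}}, where $P=\sum_jp_j$. This gives $x\ge m-1$. The dynamic program shows that no larger bound on $x$ holds when the power of $n$ is unrestricted, which is why Theorem~\ref{thm:main} involves $y$.

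Our reduction borrows two ideas from the theory of counter systems. The first is to store a truth assignment in the residues of a number, as in Stockmeyer and Meyer~\cite{SM73}. The second is the controlling counter of Czerwi\'nski and Orlikowski~\cite{CO21}, which certifies many zero tests by checking that their sum vanishes. Chistikov \emph{et al.}~\cite{CCM+24} combine the two. A controlling counter is not directly available to us, since a job has the same size on each of its machines and affects only the one it runs on. The two chains replace it. The last step in the proof of Theorem~\ref{thm:algorithm} uses the Steinitz Lemma in the manner of Eisenbrand and Weismantel~\cite{EW20}.

\section{Pathwidth, zero sums and flows}
\label{sec:tools}

We first collect the notions and results that we need. A \emph{path decomposition} of a formula $\phi$ is a sequence of sets of variables, called bags. Every variable occurs in a non-empty interval of bags, and the variables of every clause occur together in some bag. The \emph{width} is the largest bag size minus one. We count the decomposition as part of $|\phi|$.

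Recent preprints refute the ETH and the SETH. These refutations leave open the hypothesis that CNF-SAT with $N$ variables and clauses of unbounded length has no $(2-\varepsilon)^N\cdot|\phi|^{O(1)}$ time algorithm; see~\cite{KPS+26,MBD+26}. That hypothesis implies $\tau=1$, because splitting long clauses in the usual way produces a 3-CNF formula of pathwidth $N+O(1)$.

Our algorithm uses the following two theorems.

\begin{theorem}[Steinitz Lemma~\cite{GS80}]
\label{thm:steinitz}
Finitely many vectors in $\mathbb R^m$ that have norm at most $\Delta$ and sum to zero can be ordered so that every partial sum has norm at most $m\Delta$. This holds for every norm.
\end{theorem}

\begin{theorem}[\cite{BCK+23}]
\label{thm:flow}
A maximum flow in a network with $n$ arcs and integer capacities at most $U$ can be computed deterministically in $n^{1+o(1)}\cdot\log^{O(1)}U$ time.
\end{theorem}

\section{Token programs}
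\label{sec:token}

In this section we describe a small programming language that schedules can execute directly. A \emph{token program} has $m$ integer counters, all initially zero. It consists of a list of instructions, each executed once and in order. There are two kinds of instructions, both with integer parameters.
\begin{itemize}
\item $\op{move}(Y\to Y',a,[\alpha,\beta])$, for distinct counters $Y,Y'$, with $a\ge1$ and $\alpha\le\beta$. It chooses an integer $\xi\in[\alpha,\beta]$, subtracts $a\xi$ from $Y$, and adds $a\xi$ to $Y'$. We call $a\xi$ the \emph{amount} of the move; it may be negative.
\item $\op{test}(Y,\gamma)$, with $\gamma\ge0$. It aborts the run unless $Y\ge-\gamma$.
\end{itemize}
A run is \emph{accepting} if it does not abort and all counters are zero at its end. Note that the counters always sum to zero.

\begin{lemma}
\label{lem:token}
Consider a token program with $m$ counters and $L$ instructions, in which $a,\gamma\le A$ and $|\alpha|,|\beta|\le X$ for positive integers $A$ and $X$. With $O(L^2X)$ arithmetic operations we can construct an instance of \Main{} and a target $C$ that admit a feasible assignment if and only if the program has an accepting run. The instance has $n=O(L^2X)$, $\pmax\le A$, and $|M(j)|\le2$ for all $j$.
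\end{lemma}

\begin{proof}
We use one machine per counter. Let $\Gamma=LAX$, which bounds the absolute value of every counter under all choices. There are $L+1$ phases, one per instruction and a final one. All jobs of phase $t$ have deadline $2\Gamma t$, and $C=2\Gamma(L+1)$. Define the \emph{nominal load} of machine $Y$ after phase $t$ as
$$
\nu_Y(t)=\begin{cases}
2\Gamma t & \text{if } t=0 \text{ or } t=L+1,\\
2\Gamma t-\gamma & \text{if instruction $t$ is } \op{test}(Y,\gamma),\\
2\Gamma t-\Gamma & \text{otherwise.}
\end{cases}
$$
In phase $t$, each machine $Y$ gets \emph{private} jobs, eligible only on $Y$, of total size $\nu_Y(t)-\nu_Y(t-1)$. If instruction $t$ is $\op{move}(Y\to Y',a,[\alpha,\beta])$, we add $a\alpha$ to this total for $Y$ and subtract $a\beta$ from it for $Y'$. We then also create $\beta-\alpha$ jobs of size $a$ that are eligible on $Y$ and $Y'$. Every private total lies in $[0,4\Gamma]$, so it can be cut into at most $4LX$ jobs of size at most $A$.

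An assignment places $\xi-\alpha$ of the shared jobs of a move on $Y$ and $\beta-\xi$ on $Y'$, for an arbitrary integer $\xi\in[\alpha,\beta]$. Relative to the nominal loads, this raises the load of $Y$ by $a\xi$ and lowers that of $Y'$ by $a\xi$. Hence the load of each machine $Y$ after phase $t$ equals $\nu_Y(t)$ minus the current value of counter $Y$ under these choices.

For $t\le L$, the deadline of phase $t$ therefore says $Y\ge-\gamma$ if $Y$ is tested. Otherwise it says $Y\ge-\Gamma$, which always holds. The last deadline says that all counters are non-negative. Since they sum to zero, this means that they all vanish.
\end{proof}

\section{Exact tests}
\label{sec:exact}

We next show that token programs can simulate a language with exact tests. A \emph{bus program} has integer registers $W_1,\ldots,W_K$ and one further integer variable $S$, the \emph{bus}. All are initially zero. Its instructions are:
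\begin{itemize}
\item $\op{fetch}(W_i,[\alpha,\beta])$. It chooses an integer $\xi\in[\alpha,\beta]$, subtracts $\xi$ from $W_i$, and adds $\xi$ to $S$.
\item $\op{divides}(q,Y)$, where $q\ge0$ and $Y$ is a register or the bus. It aborts the run unless $Y$ is a multiple of $q$. In particular, $\op{divides}(0,Y)$ checks that $Y=0$.
\end{itemize}
Again, a run is accepting if it does not abort and all variables end at zero.

Fix constants $K$ and $h$. Consider a bus program with $L_0$ instructions, all intervals contained in $[-Q,Q]$, and all moduli at most $q_{\max}$, where $Q,q_{\max}\ge1$. Let
$$
T=K(L_0+K+3)\qquad\text{and}\qquad R=TL_0Q.
$$

\paragraph{A normal form.}
We append the instruction $\op{divides}(0,Y)$ for each of the $K+1$ variables $Y$, followed by two copies of $\op{fetch}(W_1,[-R,R])$. This does not change whether there is an accepting run. We then arrange the program in $T$ \emph{steps} that visit the registers cyclically. Let $i(t)\in[K]$ be congruent to $t$ modulo $K$. Step $t$ has the form
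$$
\op{fetch}(W_{i(t)},I_t);\qquad \op{divides}(q_t,W_{i(t)});\qquad \op{divides}(q'_t,S).
$$
To achieve this, we spend $K$ consecutive steps on each instruction, and fill all unused places with the interval $[0,0]$ and the modulus $1$.

For a variable $Y$, let $Y(t)$ be its value at the end of step $t$. Register $W_i$ changes only in steps $t$ with $i(t)=i$. In an accepting run it is zero before the first such step and after the last one. Hence
\begin{equation}
\label{eq:persist}
\sum_{t=1}^T\sum_{i=1}^K W_i(t)\;=\;K\sum_{t=1}^T W_{i(t)}(t).
\end{equation}

If there is an accepting run, then there is one in which all values lie in $[-R,R]$ and
\begin{equation}
\label{eq:balanced}
\sum_{t=1}^T W_{i(t)}(t)\;=\;\sum_{t=1}^T S(t)\;=\;0.
\end{equation}
Indeed, before the last two fetches all values lie in $[-L_0Q,L_0Q]$. Choosing $\zeta$ and $-\zeta$ in these two fetches changes the first sum by $-\zeta$, so some $\zeta\in[-R,R]$ makes it vanish. The second sum then vanishes by~\eqref{eq:persist}, because the variables always sum to zero.

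\paragraph{The two chains.}
Let $N_0=\lceil(TR)^{1/h}\rceil\ge2$. By Bertrand's postulate there are odd primes $g_1<\cdots<g_h$ with $2^{e-1}N_0<g_e\le2^eN_0$. Let $D$ be the smallest power of two that exceeds $(h+1)g_h$, and let $X=\lceil DR/g_1\rceil+1$. Then $D=O(N_0)$ and $R\le X=O(R)$.

Our token program has counters $W_1,\ldots,W_K,S$, which are meant to hold $D$ times the corresponding variables. It also has two \emph{chains} of counters, $u_0,\ldots,u_h$ and $v_0,\ldots,v_h$. The following macro, $\op{loop}(Y,u,q)$, is meant to send the whole content of $Y$ through the chain $u$ and back to $Y$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\op{move}(Y\to u_0,\,qD,\,[-R,R])$, omitted if $q=0$;
\item $\op{test}(Y,0)$;
\item $\op{move}(u_{e-1}\to u_e,\,g_e,\,[-X,X])$ for $e=1,\ldots,h$;
\item $\op{move}(u_h\to Y,\,D,\,[-R,R])$;
\item $\op{test}(u_e,g_h)$ for $e=0,\ldots,h$.
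\end{enumerate}
We refer to the moves from $u_{e-1}$ to $u_e$ as \emph{link} $e$. Step $t$ of the bus program is translated to
$$
\op{move}(W_{i(t)}\to S,D,I_t);\qquad \op{loop}(W_{i(t)},u,q_t);\qquad \op{loop}(S,v,q'_t).
$$
The resulting token program has $K+2h+3$ counters. In the notation of Lemma~\ref{lem:token}, it has
\begin{equation}
\label{eq:parameters}
L=O(L_0),\qquad X=O(L_0^2Q),\qquad A=Dq_{\max}=O\big(q_{\max}\cdot(L_0^3Q)^{1/h}\big).
\end{equation}

\begin{lemma}
\label{lem:exact}
The token program has an accepting run if and only if the bus program has one.
\end{lemma}

\begin{proof}
Suppose first that the bus program has an accepting run. Take one that satisfies~\eqref{eq:balanced} and has all values in $[-R,R]$. We copy its fetches, and in every loop we let both (a) and (d) have the amount that $Y$ held when the loop began. Then test (b) is passed, and $Y$ is restored.

It remains to choose the amounts in (c). Let $F$ be the total amount that has entered the chain through (a) so far. We choose the amount on link $e$ so that the total on this link becomes $g_e\lfloor F/g_e\rfloor$. One loop changes $F$ by at most $DR$, so the required choice lies in $[-X,X]$. After (d), each counter of the chain is a difference of two numbers in $(F-g_h,F]$, and so the tests (e) are passed. By~\eqref{eq:balanced}, both chains end with $F=0$, and then all their counters are zero.

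Conversely, consider an accepting run of the token program. Let $F_u$ be the total amount of all moves (d) out of $u_h$, and define $F_v$ likewise. All counters of the chain $u$ end at zero, so the total amount on each of its links also equals $F_u$. Thus $F_u$ is divisible by the pairwise coprime numbers $D,g_1,\ldots,g_h$. On the other hand,
$$
|F_u|\;\le\; DTR\;<\;Dg_1\cdots g_h.
$$
Hence $F_u=0$, and in the same way $F_v=0$. From here on we use only that $F_u,F_v\ge0$.

Let $\rho_t\ge0$ and $\rho'_t\ge0$ be the values of $W_{i(t)}$ and $S$ at their tests (b) in step $t$. After its test, each of these two counters changes during that step only by its move (d). Therefore
$$
\sum_t W_{i(t)}(t)=F_u+\sum_t\rho_t\qquad\text{and}\qquad\sum_t S(t)=F_v+\sum_t\rho'_t.
$$
Let $\mu_t$ and $\mu'_t$ be the sums of the counters in the chains $u$ and $v$ at the end of step $t$. Only multiples of $D$ enter or leave a chain, and the tests (e) give $\mu_t,\mu'_t\ge-(h+1)g_h>-D$. It follows that $\mu_t,\mu'_t\ge0$.

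Now, at the end of each step the counters sum to zero. Add up these $T$ equations. Equation~\eqref{eq:persist} holds for the counters $W_i$ for the same reason as before, so we obtain
$$
0\;=\;KF_u+F_v+\sum_{t=1}^T\big(K\rho_t+\rho'_t+\mu_t+\mu'_t\big).
$$
Every term is non-negative, and so every term is zero.

Consider any macro $\op{loop}(Y,\cdot,q)$. The counter $Y$ is zero at test (b), so it was a multiple of $qD$ when the loop began. The chain sums to zero both before and after the loop, so (d) restores the value of $Y$. Dividing the counters $W_1,\ldots,W_K,S$ by $D$ thus yields an accepting run of the bus program.
\end{proof}

\section{The lower bound}
\label{sec:lower}

To prove Theorem~\ref{thm:main}, it remains to evaluate a formula of pathwidth $w$ with $k$ registers of about $w/k$ bits each.

\begin{lemma}
\label{lem:sat}
Fix $k\ge1$. Given a 3-CNF formula $\phi$ with a path decomposition of width $w$, we can construct in polynomial time a bus program that has an accepting run if and only if $\phi$ is satisfiable. It has $K=k+1$ registers, and
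$$
L_0=|\phi|^{O(1)},\qquad Q=2^{w/k+o(w)},\qquad q_{\max}=w^{O(1)}.
$$
\end{lemma}

\begin{proof}
We may assume that $w$ exceeds any fixed constant. Let $\lambda=\lceil2\log_2w\rceil$ and $z=\lceil(w+1)/\lambda\rceil+1$. By the prime number theorem, there are distinct primes $\pi_1,\ldots,\pi_z$ between $2^\lambda$ and $2^{\lambda+1}$. We call the indices $1,\ldots,z$ \emph{slots}, and distribute them among $W_1,\ldots,W_k$, at most $\lceil z/k\rceil$ per register. The \emph{value} of a slot $\ell$ of register $W_i$ is $W_i\bmod\pi_\ell$. The last register $W_K$ serves as a reservoir. Let
$$
G=2^{3\lambda+4}\qquad\text{and}\qquad Q=G\cdot2^{(\lambda+1)\lceil z/k\rceil}.
$$
Then $\log_2Q\le(1+1/\lambda)w/k+O(\lambda)=w/k+o(w)$. We use two macros. Both maintain the invariant that $S=0$ and that $G$ divides each of $W_1,\ldots,W_k$.

The macro $\op{renew}(\ell)$, for a slot $\ell$ of $W_i$, begins with $\op{fetch}(W_K,[-Q,Q])$. It then executes $\op{divides}(G,S)$, and $\op{divides}(\pi_{\ell'},S)$ for every other slot $\ell'$ of $W_i$. It ends with $\op{fetch}(W_i,[-Q,Q])$ and $\op{divides}(0,S)$. The number added to $W_i$ is divisible by all these moduli, so the invariant holds and all other slots keep their values. By the Chinese Remainder Theorem, slot $\ell$ can be given any value, and this can be done while keeping $W_i$ in $[0,Q)$.

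The macro $\op{forbid}$ is given at most three distinct slots and one tuple of values for them. Let $\Pi$ be the product of their primes, and let $s_0\in[0,\Pi)$ have the given values as its residues. The macro begins with
$$
\op{fetch}(W_K,[-s_0-\Pi+1,\,-s_0-1]).
$$
Now $S=-s$, where $0\le s<2\Pi<G$, and $s$ can lie in any residue class modulo $\Pi$ except that of $s_0$. For each given slot $\ell$ in turn, with register $W_i$, the macro executes
$$
\op{fetch}(W_i,[0,G-1]);\ \ \op{divides}(0,S);\ \ \op{divides}(\pi_\ell,W_i);\ \ \op{fetch}(W_i,[1-G,0]);\ \ \op{divides}(G,W_i).
$$
The first two instructions subtract exactly $s$ from $W_i$. The third checks that the value of $\ell$ is $s\bmod\pi_\ell$. The last two add exactly $s$ back, as no other number in $[0,G)$ restores divisibility by $G$. So again $S=-s$. The macro ends with $\op{fetch}(W_K,[0,G-1])$ and $\op{divides}(0,S)$. Altogether, $\op{forbid}$ changes no register, and it can be completed if and only if the slots do not hold the given tuple.

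We now process the bags from left to right. When a variable first appears, we give it one of $w+1$ \emph{positions} that no other variable of the current bag holds. The positions are split into $z-1$ blocks of at most $\lambda$ positions each. Every block is stored in the $\lambda$ lowest binary digits of the value of one slot, and one slot is spare.

To introduce a variable whose block is stored in slot $\ell$, we renew the spare slot $\ell'$. We then forbid every pair of values for $\ell$ and $\ell'$ whose $\lambda$ lowest digits differ anywhere other than at the position of the new variable. From then on the block is stored in $\ell'$, and $\ell$ is spare. Since $\pi_{\ell'}>2^\lambda$, this allows either truth value for the new variable, and it preserves all other positions. To check a clause, at a bag that contains its variables, we forbid all tuples that falsify it in the at most three slots involved. Finally, for each $i\in[k]$ we execute $\op{fetch}(W_i,[-Q,Q])$ and $\op{fetch}(W_K,[-Q,Q])$, which allows the content of $W_i$ to return to the reservoir.

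In a run that does not abort, each variable keeps a single truth value while it is in the bags, and these values satisfy every clause. Conversely, a satisfying assignment yields an accepting run. Each variable and each clause takes $w^{O(1)}$ instructions, and all moduli are at most $G=w^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:sat}, \ref{lem:exact} and~\ref{lem:token} in this order. We obtain an instance with $(k+1)+2h+3=m$ machines and $|M(j)|\le2$ that is feasible if and only if $\phi$ is satisfiable. By~\eqref{eq:parameters}, it has
$$
\pmax\le2^{w/(kh)+o(w)}\cdot|\phi|^{O(1)}\qquad\text{and}\qquad n\le2^{w/k+o(w)}\cdot|\phi|^{O(1)}.
$$
The second bound also covers the time for the construction, including a sieve for the primes $g_e$. The assumed algorithm therefore shows that $\tau\le x/(kh)+y/k$, which rearranges to $x\ge h(\tau k-y)$.
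\end{proof}

\section{Machine capacities}
\label{sec:cap}

The large processing times in our chains serve only to guarantee $F_u,F_v\ge0$. With capacities, two machines can enforce these inequalities directly.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $k=m-8$. We repeat the reduction with $h=2$, but now take $g_1=1$, $g_2=2$ and $D=8$. The inequality $D>(h+1)g_h$ still holds.

In the construction of Lemma~\ref{lem:token}, a move $Y\to Y'$ with choice $\xi$ places $\xi-\alpha$ shared jobs on $Y$ and $\beta-\xi$ on $Y'$. In an accepting run, the choices on the link into $u_1$ add up to $F_u$, and those on the link out of $u_1$ add up to $F_u/2$. So machine $u_1$ receives exactly $\kappa-F_u/2$ jobs, where $\kappa$ is the number it receives when all these choices are zero. We give $u_1$ the capacity $\kappa$, treat $v_1$ in the same way, and give every other machine capacity $n$. Feasible assignments that respect the capacities then correspond to accepting runs with $F_u,F_v\ge0$.

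The first half of the proof of Lemma~\ref{lem:exact} is unchanged, and produces a run with $F_u=F_v=0$. The second half needs only $F_u,F_v\ge0$. Hence the instance is feasible if and only if $\phi$ is satisfiable. Now $\pmax\le8q_{\max}=w^{O(1)}$, while still $n\le2^{w/k+o(w)}\cdot|\phi|^{O(1)}$. The assumed algorithm gives $\tau\le y/k$.
\end{proof}

\section{A matching algorithm}
\label{sec:algorithm}

We turn to Theorem~\ref{thm:algorithm}. Write $p=\pmax$ and $P=\sum_jp_j$, and assume $m\ge2$. In this section we allow arbitrary integer bounds $c_i(j)$ in place of $d_j$ in~\eqref{eq:feasible}. Let $E=2^mp$, and call an assignment \emph{almost feasible} if it exceeds no bound by more than $E$. We show that if a feasible assignment exists, then one can be found whose prefix loads are within $O(p^m)$ of those of any given almost feasible assignment.

The proof is an exchange argument. Its difficulty is that a fractional exchange must be rounded to whole jobs, and the rounding errors may violate any of a large number of tight bounds. We therefore build an exchange that creates slack wherever such errors can do harm. This relies on the following lemma, in which a \emph{walk} is any finite sequence of nodes $(i,j)\in[m]\times[n]$. We say that the node $(i,j)$ lies on machine $i$.

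\begin{lemma}
\label{lem:trim}
Let $F\ge1$ be an integer and let $I\subseteq[m]$. Consider a finite multiset of walks that visit only machines in $I$, such that each $i\in I$ is visited by at least $mF$ walks. Then there are indices $a_i\in[n]$, for $i\in I$, with the following properties, where $(i,j)$ is called \emph{early} if $j<a_i$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Fewer than $mF$ walks contain an early node.
\item For each $i\in I$, at least $F$ walks have an initial segment that ends at a node $(i,j)$ with $j\le a_i$ and has no early node before its last one.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $a_i=n+1$ for all $i\in I$. As long as possible, decrease some $a_i$ by one, provided that (ii) holds for $i$ afterwards. Such a change only shrinks the set of early nodes, so it preserves (ii) for every other machine that already satisfies it. The process stops, since (ii) cannot hold with $a_i=0$.

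At the end, for each $i$, fewer than $F$ walks have their first early node on machine $i$. Otherwise we could decrease $a_i$ again. This proves (i). If some $a_i$ were still $n+1$, then all of the at least $mF$ walks visiting $i$ would contain an early node, contrary to (i). So every $a_i$ was decreased at least once, and (ii) holds.
\end{proof}

Reversing both time and the walks gives a mirror version of the lemma. It provides indices $b_i$, where $(i,j)$ is called \emph{late} if $j>b_i$. Fewer than $mF$ walks contain a late node. For each $i\in I$, at least $F$ walks have a final segment that starts at some $(i,j)$ with $j\ge b_i$ and has no late node after its first one.

\begin{lemma}
\label{lem:proximity}
Let $\bar\sigma$ be almost feasible, and suppose that a feasible assignment exists. Then some feasible $\sigma$ satisfies $|L_i(\sigma,j)-L_i(\bar\sigma,j)|\le V$ for all $i$ and $j$, where $V=O(p^m)$.
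\end{lemma}

\begin{proof}
Set
$$
\Lambda=(2m+1)^2,\qquad N=(8m^2p+1)^{m-1},\qquad F=\Lambda N(E+4m^2p),\qquad V=m(m+1)^2F.
$$
For this proof only, we append $(m-1)P$ unit jobs that are eligible everywhere, with bounds $c_i(j)=P$, and let $n$ count them too. Every feasible assignment extends to a feasible one, in which all final loads equal $P$. We extend $\bar\sigma$ so that its final loads equal $P$ as well. Among all feasible assignments, let $\sigma$ differ from $\bar\sigma$ on the fewest jobs. Define
$$
s_i(j)=c_i(j)-L_i(\sigma,j)\ge0\qquad\text{and}\qquad\delta_i(j)=L_i(\sigma,j)-L_i(\bar\sigma,j)\ge-s_i(j)-E.
$$
Suppose that $|\delta_{i_0}(j_0)|>V$ for some $i_0$ and $j_0$. We will find a feasible assignment that is closer to $\bar\sigma$.

\medskip\noindent\emph{A circulation.}
We define a network on the nodes $(i,j)$. For each job with $\sigma(j)\ne\bar\sigma(j)$, a \emph{job arc} from $(\bar\sigma(j),j)$ to $(\sigma(j),j)$ carries flow $p_j$. For $j<n$, a \emph{forward arc} from $(i,j)$ to $(i,j+1)$ carries flow $\max\{\delta_i(j),0\}$, and a \emph{backward arc} in the opposite direction carries $\max\{-\delta_i(j),0\}$. Since $\delta_i(n)=0$, this is an integral circulation. Decompose it into simple cycles of value one. More than $V$ of them pass through the node $o=(i_0,j_0)$, and we view these as walks from $o$ to $o$. Each contains a job arc, because two opposite arcs never both carry flow.

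Let $F_1=(m+1)F$. As long as some machine is visited by at least one but fewer than $(m+1)F_1$ of these cycles, discard the cycles that visit it. Fewer than $V$ cycles are discarded. We are left with a non-empty family $\mathcal C$, in which each visited machine is visited by at least $(m+1)F_1$ cycles. Let $I$ be the set of visited machines.

\medskip\noindent\emph{Creating slack.}
Apply Lemma~\ref{lem:trim} to $\mathcal C$ with parameter $F_1$. Let $\mathcal C'$ consist of the cycles without early nodes. Each $i\in I$ is visited by at least $F_1$ cycles of $\mathcal C'$. For each $i\in I$ we build $F_1$ closed walks. Each follows an initial segment given by (ii), continues on forward arcs of machine $i$ to a node of a cycle in $\mathcal C'$, and follows that cycle to $o$. For a fixed $i$, we take the segments from distinct members of $\mathcal C$, and use distinct members of $\mathcal C'$. Every walk built for $i$ passes through $(i,a_i)$. Let $\mathcal D$ consist of all these walks together with $F_1$ cycles of $\mathcal C'$. In $\mathcal D$, no job arc leaves an early node, and every job arc or backward arc is used at most $2m+1$ times per unit of its flow.

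Now apply the mirror version of Lemma~\ref{lem:trim} to $\mathcal D$ with parameter $F$. Let $\mathcal D'$ consist of the walks without late nodes. It contains at least $F$ of the cycles, and for each $i\in I$ at least $F$ of the walks built for $i$. In particular, $a_i\le b_i$. For each $i\in I$ we build $F$ closed walks. Each follows a walk of $\mathcal D'$ built for $i$ as far as $(i,a_i)$, continues on forward arcs to the start of a final segment for $i$, and follows that segment to $o$. Again, for a fixed $i$, we use distinct walks of $\mathcal D'$, and segments of distinct walks of $\mathcal D$. Let $\mathcal W$ consist of all these walks together with $F$ of the cycles in $\mathcal D'$. Then $\mathcal W$ has the following properties.
\begin{enumerate}[label=(W\arabic*),itemsep=0pt,leftmargin=4em]
\item None of its job arcs leaves an early node or enters a late node.
\item For $i\in I$ and $a_i\le j<b_i$, it uses the forward arc out of $(i,j)$ at least $F$ times.
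\item It uses every job arc or backward arc at most $\Lambda$ times per unit of its flow.
\item It uses job arcs at least $F$ times in total.
\end{enumerate}
Let $\psi_j\le\Lambda p_j$ be the number of times that $\mathcal W$ uses the arc of job $j$. Let $\chi_j\in\mathbb Z^m$ be the unit vector of machine $\sigma(j)$ minus that of machine $\bar\sigma(j)$, and let $f(j)=\sum_{j'\le j}\psi_{j'}\chi_{j'}$. The walks are closed, so $f(n)=0$, and $f_i(j)$ is the number of forward uses minus the number of backward uses between $(i,j)$ and $(i,j+1)$. By (W2) and (W3),
\begin{equation}
\label{eq:gain}
f_i(j)\;\ge\;F-\Lambda\,(s_i(j)+E)\qquad\text{for } i\in I,\ a_i\le j<b_i.
\end{equation}

\noindent\emph{Rounding.}
We form disjoint sets of jobs $B_1,\ldots,B_N$. We treat each \emph{type} $(\sigma(j),\bar\sigma(j))$ separately, and scan its jobs with $\psi_j>0$ in increasing order. The \emph{target} at job $j$ is $\frac1\Lambda\sum\psi_{j'}$, summed over the jobs $j'\le j$ of this type. If the total size selected so far from this type is below the target, we select $j$, and put it in a set that currently holds the least total size of this type. Since $\psi_j/\Lambda\le p_j$, the selected total is always at least the target and exceeds it by less than $p$. The shares of any two sets differ by at most $p$. So at all times, the share of each set is within $2p$ of the target divided by $N$.

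By (W4), some type has a final target of at least $F/(\Lambda m^2)>2pN$, so every $B_r$ is non-empty. Each machine occurs in fewer than $2m$ types, and hence
\begin{equation}
\label{eq:batch}
\Big\|\sum_{j'\in B_r,\ j'\le j}p_{j'}\chi_{j'}-\frac{f(j)}{\Lambda N}\Big\|_\infty\;\le\;4mp\qquad\text{for all } r\in[N],\ j\in[n].
\end{equation}
Let $z_r=\sum_{j\in B_r}p_j\chi_j$ and $z_0=-\sum_{r=1}^Nz_r$. Since $f(n)=0$, all these vectors have norm at most $4mp$. For $z_0$ this follows from the bound on the selected totals. Order $z_0,\ldots,z_N$ as in Theorem~\ref{thm:steinitz}. Each partial sum is an integer vector of norm at most $4m^2p$ whose coordinates sum to zero, and there are at most $N$ such vectors. So two of the partial sums of lengths $0,\ldots,N$ coincide. This splits the $N+1$ vectors into two non-empty parts with sum zero, and one of the parts avoids $z_0$. We thus have a non-empty set $Z\subseteq[N]$ with $\sum_{r\in Z}z_r=0$.

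\medskip\noindent\emph{The exchange.}
Move every job $j\in\bigcup_{r\in Z}B_r$ from machine $\sigma(j)$ to machine $\bar\sigma(j)$. No final load changes, and machines outside $I$ are untouched. We check the bound $c_i(j)$ for $i\in I$. By (W1), machine $i$ receives only jobs of index at least $a_i$, and gives away only jobs of index at most $b_i$.

If $j<a_i$, then machine $i$ receives no job of index at most $j$, so its prefix load does not grow. If $j\ge b_i$, then it gives away no job of index above $j$. As its final load is unchanged, the prefix load again does not grow. If $a_i\le j<b_i$, then by~\eqref{eq:gain} and~\eqref{eq:batch} the new slack is at least
$$
s_i(j)+|Z|\left(\frac{F-\Lambda(s_i(j)+E)}{\Lambda N}-4mp\right)
=\Big(1-\frac{|Z|}{N}\Big)s_i(j)+|Z|\Big(E+4m^2p-\frac EN-4mp\Big)\;\ge\;0.
$$
The new assignment is feasible and differs from $\bar\sigma$ on fewer jobs than $\sigma$ does, a contradiction.
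\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
The optimal makespan is an integer between $\max_jr_j$ and $\max_jr_j+P$. It therefore suffices to solve $O(\log P)$ feasibility problems, in each of which we may take $c_i(j)=\min\{d_j,P\}$.

We first look for a feasible fractional assignment. This is a flow problem with $O(n)$ arcs. Job $j$ supplies $p_j$ units to the nodes $(i,j)$ with $i\in M(j)$. An arc of capacity $c_i(j)$ leads from $(i,j)$ to $(i,j+1)$, or to the sink if $j=n$. We solve it by Theorem~\ref{thm:flow}, and reject if fewer than $P$ units reach the sink.

Next we round the fractional assignment. Group the jobs by their sets $M(j)$, and scan each group in increasing order. Assign job $j$ to a machine of $M(j)$ whose current load from this group is below its fractional load from the jobs $j'\le j$ of this group. Such a machine exists, as the fractional loads sum to $p_j$ more than the current ones. Each prefix load then exceeds its fractional counterpart by less than $p$ per group. There are fewer than $2^m$ groups, so the resulting assignment $\bar\sigma$ is almost feasible.

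Finally, we run the dynamic program over load vectors. After job $j$, we keep only those vectors that respect the bounds and are within $V$ of the prefix loads of $\bar\sigma$ in each coordinate. By Lemma~\ref{lem:proximity}, this finds a feasible assignment if there is one. The sum of the loads is determined by $j$, so each of the $n$ stages has at most $(2V+1)^{m-1}=O(p^{m(m-1)})$ states, each with at most $m$ transitions.
\end{proof}

\section{Discussion}

We have shown that, under the pw-SETH, the best exponent of $\pmax$ in an algorithm for \Main{} that is almost linear in $n$ lies between $m^2/8-O(m)$ and $m(m-1)$. Both bounds carry over to minimizing the maximum lateness with restricted assignment, whose decision version is exactly~\eqref{eq:feasible}. The lower bounds also hold for related machines, and for any objective that is zero precisely when all due dates are met, such as the number of tardy jobs.

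The assumption $\tau>0$ is necessary for a quadratic lower bound. A state of our dynamic program has $O(m^2\log\pmax)$ bits, up to an additive term depending on $m$, and a transition is computed by a circuit of size linear in this number. Chaining these circuits gives a 3-CNF formula of size $\widetilde O(n)$ whose pathwidth is of the same order. So if $\tau=0$, then for every $\varepsilon>0$ there is a $y$, independent of $m$, such that the problem can be solved in $O(\pmax^{\varepsilon m^2}\cdot n^y)$ time.

Two questions remain. The first is the constant in front of $m^2$. Half of the machines in our construction belong to the chains and store no data, so $1/8$ may well be improvable. The second concerns the number of distinct release dates, which in our instances grows with the formula. We do not know whether a quadratic exponent is still needed when this number is bounded by a function of $m$.

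\end{document}
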